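# Low-Rank Optimization over Graphs: Global Optimality and Asynchronous Linear Convergence above the Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider nonconvex problems in which every node of a graph owns a vector in $\mathbb R^r$, and the cost and constraints depend on norms and on inner products between neighbors. Matrix completion, sensor localization, power-system state estimation, and the Burer–Monteiro factorization of any sparse semidefinite program have this form. We prove that if $r$ exceeds the treewidth of the graph, then for almost every data vector every second-order stationary point is a global minimizer. Earlier guarantees for general instances require $r$ of order $\sqrt m$, where $m$ is the number of measurements, and a perturbation that destroys sparsity. As a consequence, a distributed asynchronous algorithm converges linearly to a global minimizer of the least-squares formulation from almost every initial point. The threshold is exact on every chordal graph, and no fixed rank suffices on a family of unbounded treewidth. The restriction to almost every data vector is necessary even on trees.

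**Index Terms—** Asynchronous algorithms; Burer–Monteiro factorization; error bounds; global optimality; treewidth.

## I. Introduction

We study nonconvex low-rank problems whose data live on a graph $\mathcal G=(\mathcal N,\mathcal E)$, with $\mathcal N=\{1,\dots,N\}$. Agent $i$ controls a vector $x_i\in\mathbb R^r$, and $X\in\mathbb R^{N\times r}$ has rows $x_i^T$. A symmetric matrix is *$\mathcal G$-sparse* if its off-diagonal entries vanish outside $\mathcal E$. Given $\mathcal G$-sparse matrices $C,A_1,\dots,A_m$, let
$$Q(X)\triangleq\big(\langle A_k,XX^T\rangle\big)_{k=1}^m .$$
For a data vector $z\in\mathbb R^m$, the agents wish to solve
$$\min_{X}\ V(X)\triangleq\tfrac12\|Q(X)-z\|^2+\langle C,XX^T\rangle. \tag{P}$$
We also consider the constrained version
$$\min_X\ \langle C,XX^T\rangle\quad\text{subject to}\quad Q(X)=z. \tag{P$'$}$$
Replacing $XX^T$ by an arbitrary matrix $W\succeq0$ turns either problem into a convex one, called its *relaxation*.

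Problem (P) is partially separable, so the asynchronous algorithm of Cannelli, Facchinei, Scutari, and Kungurtsev [1] applies to it. Their main nonconvex example, matrix completion, is an instance of (P). Their theory leaves two questions open for this example. The linear rate needs the Luo–Tseng error bound [2], which is not verified. More importantly, the limit is only known to be stationary.

We ask how large $r$, the size of each agent's variable, must be for a local method to solve the problem globally.

### A. Major contributions

The answer is governed by the treewidth $\operatorname{tw}(\mathcal G)$.

1. **Global optimality (Theorem 1).** Let $r\ge\operatorname{tw}(\mathcal G)+1$. For all $\mathcal G$-sparse $C,A_1,\dots,A_m$ and almost every $z$, each second-order stationary point of (P) or (P′) solves the relaxation. No incoherence, restricted isometry, planted solution, or bound on the noise is assumed.
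2. **Global linear convergence (Theorem 3).** If in addition $V$ is coercive, the algorithm of [1] converges R-linearly to a global minimizer of (P). This holds for every schedule with bounded delays and almost every initial point. The agents never compute a tree decomposition.
3. **Tightness (Proposition 4).** The threshold cannot be lowered on any chordal graph. A family of graphs admits a common sufficient rank if and only if its treewidth is bounded. For exceptional data, a star can have nonglobal local minimizers at rank $N-1$, whereas rank two suffices for almost all data.

To the best of our knowledge, Theorem 1 is the first guarantee for general sparse semidefinite programs at a rank that need not grow with the network. The results are qualitative: we do not bound the contraction factor or claim polynomial running time.

### B. Related Works

(a) *Rank of order $\sqrt m$.* Semidefinite programs with $m$ constraints have solutions of rank at most about $\sqrt{2m}$ whenever they have solutions [3], [4]. This motivates the Burer–Monteiro method [5], and rank-deficient second-order points are known to be optimal [6]. Boumal, Voroninski, and Bandeira [7] proved the closest predecessor of Theorem 1: if the feasible set is smooth and $r(r+1)/2>m$, second-order points are optimal for almost every cost matrix. Penalized, general, and polynomial-time versions appear in [8]–[10].

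These results perturb the cost or constraint matrices in the space of all symmetric matrices, where sparse instances form a null set. Their rank bound is essentially sharp for dense problems [11], and it can fail for exceptional costs [12]. We perturb only $z$, which leaves the graph intact.

(b) *Statistical models.* Smaller ranks suffice for incoherent matrices sampled at random [13], and for synchronization with small noise [14]. Both settings require data close to a planted solution.

(c) *Existence of low-rank solutions.* Sparse relaxations have solutions of rank at most $\operatorname{tw}(\mathcal G)+1$ [15]–[17], and chordal methods exploit a tree decomposition to solve them [18]. These works do not describe the local minimizers of the factorized problem. We borrow from [15], [16] the idea of rotating parts of a configuration about separators. Our splitting of the dual matrix parallels the clique decomposition in [18].

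(d) *Error bounds and saddle points.* Local error bounds for factorized problems are studied in [19]–[21]. Their relation to the Morse–Bott property is described in [22]. Generic nondegeneracy is obtained in [23] by perturbing all variables, and in [24] for least squares over smooth varieties. Our use of Sard's theorem is close to these works and to Connelly's argument for generic rigidity [25]. Avoidance of strict saddles is known for many methods without delays [26]. We adapt the classical invariant-cone argument behind such results.

Section II presents examples, Section III states the algorithm and the main results, and Section IV treats tightness. All proofs are in Section V.

## II. Motivating Examples

*Example #1 – Matrix completion.* Given entries $z_{ij}$, $(i,j)\in\Omega$, the problem considered in [1] is
$$\min_{u_i,v_j\in\mathbb R^r}\ \frac12\sum_{(i,j)\in\Omega}(\langle u_i,v_j\rangle-z_{ij})^2+\frac\lambda2\sum_i\|u_i\|^2+\frac\xi2\sum_j\|v_j\|^2,$$
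with $\lambda,\xi>0$. This is a coercive instance of (P) on the bipartite graph with edge set $\Omega$. Its relaxation is nuclear-norm regularized least squares.

Suppose each column is observed only within a window of $w$ consecutive rows, as happens in feature tracking. Then $\operatorname{tw}(\mathcal G)\le w$, so $r=w+1$ suffices whatever the size of the matrix.

*Example #2 – Estimation in physical networks.* In sensor localization the measurements are $\|x_i-x_j\|^2$, $\{i,j\}\in\mathcal E$. In power-system state estimation, squared voltage magnitudes, line flows, and injections are sparse quadratic forms in the real and imaginary parts of the voltages. Each bus then contributes two nodes, so $r=4$ suffices on every radial network. In both applications, what is computed is the solution of the semidefinite relaxation.

*Example #3 – Synchronization.* Given matrices $C_{ij}\in\mathbb R^{d\times d}$, consider
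$$\min_{X_i\in\mathbb R^{d\times r}}\ \sum_{\{i,j\}\in\mathcal E,\ i<j}\langle C_{ij},X_iX_j^T\rangle\quad\text{subject to}\quad X_iX_i^T=I_d,\ \ i\in\mathcal N. \tag{1}$$
For $d=1$ this is the factorized Max-Cut relaxation. For $d=3$ it arises in estimating robot orientations.

## III. Distributed Asynchronous Algorithm

We recall the algorithm DAsyFLEXA of [1], specialized to (P). Identify $X$ with $x=(x_1,\dots,x_N)\in\mathbb R^{Nr}$. Assigning each term of $V$ to one agent gives
$$V(x)=\sum_i f_i(x_{\mathcal N_i}),$$
where each $f_i$ is a polynomial, $i\in\mathcal N_i$, and $j\in\mathcal N_i$ if and only if $i\in\mathcal N_j$.

At iteration $k$, one agent $i=i^k$ is active. Its information on $f_j$ was computed at a point $x_{\mathcal N_j}^{k-d^k(i,j)}$, whose blocks may have different delays. Using a surrogate $\tilde f_i$ of its own cost, it computes
$$\hat x_i^k=\arg\min_{x_i}\Big\{\tilde f_i\big(x_i;x_{\mathcal N_i}^{k-d^k(i,i)}\big)+\sum_{j\in\mathcal N_i\setminus\{i\}}\big\langle\nabla_{x_i}f_j\big(x_{\mathcal N_j}^{k-d^k(i,j)}\big),x_i\big\rangle\Big\}$$
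and sets
$$x_i^{k+1}=x_i^k+\gamma(\hat x_i^k-x_i^k). \tag{2}$$
The other blocks are unchanged, and $x^k=x^0$ for $k<0$.

### A. Assumptions

**On the problem.** A *tree decomposition* of $\mathcal G$ is a tree $\mathcal T$ whose vertices $t$ carry *bags* $\mathcal B_t\subseteq\mathcal N$. Every node and every edge of $\mathcal G$ must lie in some bag, and the bags containing any given node must form a subtree. The smallest possible size of the largest bag is $\operatorname{tw}(\mathcal G)+1$.

**Assumption A.**

- (A1) $C,A_1,\dots,A_m$ are $\mathcal G$-sparse.
- (A2) $r\ge\operatorname{tw}(\mathcal G)+1$, or $r(r+1)/2>m$.

The first alternative in A2 is the main case. The second shows that the rank bound of [7] also remains valid when only $z$ is generic.

**On the surrogates.** Let $\nabla\tilde f_i$ denote the gradient in the first argument.

**Assumption B.**

- (B1) $\tilde f_i(\cdot\,;x_{\mathcal N_i})$ is $\tau$-strongly convex for all $x$, with $\tau>0$.
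- (B2) $\nabla\tilde f_i(x_i;x_{\mathcal N_i})=\nabla_{x_i}f_i(x_{\mathcal N_i})$ for all $x$.
- (B3) $\nabla\tilde f_i$ is continuously differentiable, jointly in its arguments.

This covers proximal linearizations and, for matrix completion, proximal block minimization.

**On the asynchronous model.**

**Assumption C.**

- (C1) Every agent is active at least once in any $B$ consecutive iterations.
- (C2) All delays are at most $D$.
- (C3) The schedule of activations and delays does not depend on $x^0$.

No error bound is assumed.

### B. Global Optimality and Convergence

Define
$$S(y)\triangleq C+\sum_ky_kA_k,\qquad J_X\dot X\triangleq\big(2\langle A_kX,\dot X\rangle\big)_{k=1}^m .$$
Thus $J_X$ is the derivative of $Q$ at $X$. Put $\theta=1$ for (P) and $\theta=0$ for (P′). A point $X$ is *stationary* if, for some $y$,
$$S(y)X=0,\qquad Q(X)-\theta y=z. \tag{3}$$

A stationary point of (P) is *second-order stationary* if $\nabla^2V(X)\succeq0$. For (P′), the requirement is
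$$\langle\dot X,S(y)\dot X\rangle\ge0\quad\text{whenever}\quad J_X\dot X=0. \tag{4}$$
The Hessian form of $V$ is $2\langle\dot X,S(y)\dot X\rangle+\|J_X\dot X\|^2$, so (4) holds in both cases.

**Theorem 1.** *Under Assumption A, for Lebesgue-almost every $z\in\mathbb R^m$, every second-order stationary point $X$ of (P), or of (P′), is a global minimizer, and $XX^T$ solves the relaxation. In particular, every local minimizer is global.*

*Proof.* See Section V-B. ∎

The conclusion therefore holds with probability one if the data contain additive noise with a density, however small or large.

The statement on local minimizers also covers inequality constraints. Write $Q_k(X)\le z_k$ as $Q_k(X)+\|x_{N+k}\|^2=z_k$. The new node is isolated, so the treewidth is unchanged, and local minimizers lift to local minimizers.

In (1) the right-hand side is fixed, but genericity can be moved to the edge weights.

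**Corollary 2.** *If $r\ge d(\operatorname{tw}(\mathcal G)+1)$, then for almost every $(C_{ij})_{\{i,j\}\in\mathcal E}$, every second-order stationary point of (1) solves its relaxation.*

*Proof.* See Section V-D. ∎

**Theorem 3.** *Let A1 hold. For almost every $z$ for which $V$ is coercive, the following is true under Assumptions B and C. Given $\eta\in\mathbb R$, let $\mathcal L=\{x:V(x)\le\eta\}$. There is $\bar\gamma>0$ such that, for every $\gamma\in(0,\bar\gamma]$ and every schedule:*

*(a) for every $x^0\in\mathcal L$, the iterates (2) converge R-linearly to a stationary point;*

*(b) for almost every $x^0\in\mathcal L$, the limit is a local minimizer;*

*(c) if A2 holds, then for almost every $x^0\in\mathcal L$ the limit is a global minimizer and solves the relaxation.*

*Proof.* See Section V-C. ∎

The threshold $\bar\gamma$ depends on $B$, $D$, $\tau$, and derivative bounds on bounded sets. It does not depend on the error bound constant or on the size of the negative eigenvalues at saddle points. The densely sampled test problem in [1] has a rank far below its treewidth, so only (a) and (b) apply to it.

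## IV. Tightness of the Results

Let $K_k$ be the complete graph on $k$ nodes. Let $\Delta_k$ be the planar graph on the pairs $(a,b)$, $1\le a\le b\le k$, formed by the triangles
$$\{(a,b),\ (a,b-1),\ (a+1,b)\},\qquad a<b.$$
Its use for rank lower bounds goes back to Colin de Verdière [27].

**Proposition 4.** *Let $r\ge1$.*

*(a) On the star with $r+1$ nodes, some instance of (P) has a nonglobal local minimizer, although its relaxation has a solution of rank one.*

*(b) If $\mathcal G$ contains $K_{r+1}$, there are $\mathcal G$-sparse $C,A_k$ for which (P) has a nonglobal local minimizer for all $z$ in a nonempty open set.*

*(c) If $\mathcal G$ has $K_{r+1}$ or $\Delta_{r+1}$ as a minor, there are $\mathcal G$-sparse $C,A_k$ for which, on a nonempty open set of $z$, (P) has global minimizers and none of them solves the relaxation.*

*Proof.* See Section V-D. ∎

By (a), the exceptional set in Theorem 1 cannot be removed. A chordal graph contains a clique of size $\operatorname{tw}(\mathcal G)+1$, so (b) makes the threshold exact on every chordal graph. Finally, graphs excluding a fixed planar minor have bounded treewidth [28]. By (c), no fixed $r$ gives the conclusion of Theorem 1 on a family of unbounded treewidth.

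## V. Appendix

### A. Preliminaries

We use three standard facts.

- Every semialgebraic set is a finite disjoint union of $C^\infty$ submanifolds [29].
- *Sard's theorem.* Almost every point of $\mathbb R^m$ is a regular value of a given $C^\infty$ map from a manifold to $\mathbb R^m$. This means that the derivative is onto at every preimage.
- *Morse–Bott lemma* [30]. Let $f$ be $C^\infty$ on a manifold. Suppose a submanifold of critical points passes through $p$, and its tangent space at $p$ is the kernel of the Hessian. Then there are local coordinates $(\alpha,\beta,\omega)$ centered at $p$ in which
$$f=f(p)+\|\alpha\|^2-\|\beta\|^2. \tag{5}$$

Below, $f$ denotes the objective of (P) or (P′), and $\mathcal M$ its feasible set.

**Proposition 5.** *For every $r$ and almost every $z$, the set $\mathcal M$ is a manifold (possibly empty), and $f|_{\mathcal M}$ has the form (5) near each stationary point.*

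*Proof.* Partition $\mathbb R^m$ into finitely many submanifolds $\mathcal Y$, on each of which $S(y)$ has constant rank. Each set
$$\Gamma_{\mathcal Y}=\{(X,y):y\in\mathcal Y,\ S(y)X=0\}$$
is a smooth vector bundle over $\mathcal Y$, hence a manifold. Let $Z(X,y)=Q(X)-\theta y$. By Sard's theorem, almost every $z$ is a regular value of $Q$ and of every restriction $Z|_{\Gamma_{\mathcal Y}}$. Fix such a $z$. Then $\mathcal M$ is a manifold, and the definitions in Section III-B are the usual first- and second-order conditions on it.

Let $(X,y)\in\Gamma_{\mathcal Y}$ satisfy (3), and write $S=S(y)$ and $J=J_X$. Let $\Lambda_0$ be the tangent space of $\Gamma_{\mathcal Y}$ at $(X,y)$. Differentiating $S(y)X=0$ gives
$$\Lambda_0\subseteq\Lambda\triangleq\{(\dot X,\dot y):2S\dot X+J^*\dot y=0\}.$$

Set $\pi(\dot X,\dot y)=(J\dot X,\dot y)\in\mathbb R^{2m}$. Any two elements of $\Lambda$ satisfy
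$$\langle J\dot X,\dot y'\rangle=-2\langle\dot X,S\dot X'\rangle=\langle J\dot X',\dot y\rangle .$$
Thus $\pi(\Lambda)$ is orthogonal to its image under the isometry $(u,v)\mapsto(v,-u)$, so $\dim\pi(\Lambda)\le m$.

The derivative $DZ(\dot X,\dot y)=J\dot X-\theta\dot y$ factors through $\pi$. By regularity, it maps $\Lambda_0$ onto $\mathbb R^m$. The induced map $\pi(\Lambda)\to\mathbb R^m$ is therefore onto, and hence injective. It follows that
$$\Lambda\cap\ker DZ=\{(\dot X,0):S\dot X=0,\ J\dot X=0\}. \tag{6}$$

The right side of (6) is tangent to the fiber of $\Gamma_{\mathcal Y}$ over $y$, so it lies in $\Lambda_0$. Hence it equals $\Lambda_0\cap\ker DZ$, the tangent space of the manifold $\Gamma_{\mathcal Y}\cap Z^{-1}(z)$. The projection $(X,y)\mapsto X$ is injective on this tangent space. It thus maps a neighborhood of $(X,y)$ in that manifold onto a submanifold of stationary points, with tangent space
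$$\{\dot X:S\dot X=0,\ J\dot X=0\}.$$

It remains to identify the kernel of the Hessian. For (P), it is defined by $2S\dot X+J^*J\dot X=0$. For (P′), it is defined by $J\dot X=0$ and $S\dot X\in\operatorname{range}J^*$. In both cases, it consists of the $\dot X$ such that $(\dot X,\dot y)\in\Lambda\cap\ker DZ$ for some $\dot y$. By (6), the Morse–Bott lemma applies. ∎

In Sections V-B and V-C, $z$ is as in Proposition 5. We need two consequences of (5).

First, *every second-order stationary point is a local minimizer*, because the coordinates $\beta$ are then absent.

Second, each stationary point $\bar x$ of (P) has a neighborhood on which, for some $\kappa>0$,
$$|V(x)-V(\bar x)|\le\kappa\|\nabla V(x)\|^2. \tag{7}$$

### B. Proof of Theorem 1

The proof has four steps. Step 1 shows that local minimality persists along paths of constant cost. Step 2 constructs such a path to a flattened configuration. Step 3 shows that condition (4) at that configuration forces $S(y)\succeq0$. Step 4 concludes.

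#### 1) Step 1 – Propagation of local minimality

**Lemma 6.** *Let $X(s)$, $s\in[0,1]$, be a continuous path in $\mathcal M$ along which $f$ is constant. If $X(0)$ is second-order stationary, then so is $X(1)$.*

*Proof.* Let $I$ be the set of $s$ for which $X(s)$ is a local minimizer. It contains $0$ by Proposition 5.

The set $I$ is open, since a point close enough to a local minimizer and with the same value is a local minimizer. It is also closed: a limit of local minimizers is second-order stationary, and hence a local minimizer by Proposition 5. Thus $I=[0,1]$. ∎

#### 2) Step 2 – Folding

In Steps 2 and 3, fix a tree decomposition with $|\mathcal B_t|\le r$ for all $t$. Removing an edge $tt'$ splits $\mathcal T$ into two *sides*. Any node of $\mathcal G$ that appears on both sides belongs to the *separator* $\Sigma=\mathcal B_t\cap\mathcal B_{t'}$.

Given $X$, call a bag *full* if its vectors span $\mathbb R^r$. They then form a basis. A *region* is a connected component of the forest obtained by deleting the full bags from $\mathcal T$. Call $X$ *folded* if each region has a unit *normal*, that is, a unit vector orthogonal to all vectors in all its bags.

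**Lemma 7.** *Every $X$ is joined to a folded point by a continuous path that preserves $\langle x_i,x_j\rangle$ whenever $i,j$ lie in a common bag.*

*Proof.* Choose a region, a root bag in it, and a unit vector $\nu$ orthogonal to that bag. Visit the other bags of the region outward from the root.

Suppose $\nu$ is orthogonal to $\mathcal B_t$, and let $t'$ be a child of $t$ in the region. Choose a unit vector $\nu'$ orthogonal to $\mathcal B_{t'}$. If $\nu'=\pm\nu$, do nothing. Otherwise, take a continuous family of rotations in the plane $\operatorname{span}(\nu,\nu')$ that starts at the identity and ends by sending $\nu'$ to $\nu$. Apply it to all vectors appearing on the side of $t'$.

The vectors of the separator are orthogonal to both $\nu$ and $\nu'$, so they stay fixed. Hence every bag on the side of $t$ stays fixed, and the other side rotates rigidly. Inner products within bags are preserved, and so is fullness. At the end, $\nu$ is orthogonal to $\mathcal B_{t'}$ and to all previously visited bags of the region.

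Treat the regions one after another. During each rotation, every other region lies entirely on one side, so it keeps a normal if it had one. ∎

#### 3) Step 3 – A dual certificate at folded points

**Lemma 8.** *Let $X$ be folded, and let $S$ be $\mathcal G$-sparse with $SX=0$. If $\langle\dot X,S\dot X\rangle\ge0$ whenever $J_X\dot X=0$, then $S\succeq0$.*

*Proof.* We split $S$ over the regions, and then show that each part is positive semidefinite.

*Splitting $S$.* Write $S=\sum_tS_t$, with $S_t$ symmetric and supported on $\mathcal B_t\times\mathcal B_t$. Consider a tree edge $e=tt'$ with at least one full endpoint, and let $\Sigma$ be its separator. The rows of the submatrix $X_\Sigma$ are linearly independent.

Let $S^e$ be the sum of the matrices on the side of $t$. Since
$$F\triangleq S^eX=-(S-S^e)X,$$
the rows of $F$ vanish outside $\Sigma$. If $\Sigma$ is empty, then $F=0$. Otherwise, the matrix
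$$P\triangleq X^TS^eX=X_\Sigma^TF_\Sigma$$
is symmetric. Choose $Y$ with $X_\Sigma Y=I$. Then $F_\Sigma=Y^TP$ and $P=F_\Sigma^TX_\Sigma=PYX_\Sigma$. The symmetric matrix $M=Y^TPY$ therefore satisfies $MX_\Sigma=F_\Sigma$.

Extend $M$ by zeros, and replace $S_t$ and $S_{t'}$ by $S_t-M$ and $S_{t'}+M$. This preserves the supports and the total $S$, and it gives $S^eX=0$. The side sums of all other tree edges are unchanged, because $t$ and $t'$ lie on the same side of those edges.

Do this for every edge with a full endpoint. Deleting these edges splits $\mathcal T$ into regions and single full bags. The sum of the $S_t$ over any such component annihilates $X$, since it equals $S$ minus the side sums of the branches attached to the component.

For a full bag, $S_tX=0$ forces $S_t=0$. Hence
$$S=\sum_{\mathcal R}S_{\mathcal R},\qquad S_{\mathcal R}\triangleq\sum_{t\in\mathcal R}S_t,\qquad S_{\mathcal R}X=0, \tag{8}$$
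where $\mathcal R$ ranges over the regions.

*Positivity of each part.* Fix a region $\mathcal R$ with normal $\nu$, and any $u\in\mathbb R^N$. Set $\dot x_i=u_i\nu$ for all nodes in the bags of $\mathcal R$.

Each branch of $\mathcal T\setminus\mathcal R$ is attached through a full bag, so the vectors of its separator $\Sigma$ are independent. Choose $b\in\mathbb R^r$ with $\langle b,x_i\rangle=u_i$ for $i\in\Sigma$. For all nodes in the bags of that branch, set
$$\dot x_i=Lx_i,\qquad L\triangleq\nu b^T-b\nu^T .$$
On $\Sigma$ this gives $Lx_i=u_i\nu$, so $\dot X$ is well defined.

Within every bag,
$$\langle\dot x_i,x_j\rangle+\langle x_i,\dot x_j\rangle=0.$$
In $\mathcal R$ this holds because $\nu$ is a normal, and in the branches because $L$ is skew-symmetric. By A1, $J_X\dot X=0$.

Any other region $\mathcal R'$ lies within one branch, so $S_{\mathcal R'}\dot X=S_{\mathcal R'}XL^T=0$. Therefore
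$$0\le\langle\dot X,S\dot X\rangle=\langle\dot X,S_{\mathcal R}\dot X\rangle=u^TS_{\mathcal R}u .$$
Thus every $S_{\mathcal R}$ is positive semidefinite, and (8) gives $S\succeq0$. ∎

#### 4) Step 4 – Conclusion

Let $X$ be second-order stationary, with multiplier $y$. We find a stationary pair $(X',y')$ with $f(X')=f(X)$ and $S(y')\succeq0$.

Suppose first that $r\ge\operatorname{tw}(\mathcal G)+1$. By A1, the path of Lemma 7 preserves $Q$ and $\langle C,XX^T\rangle$. Its endpoint $X'$ is second-order stationary by Lemma 6. Condition (4) and Lemma 8 give $S(y')\succeq0$.

Suppose instead that $r(r+1)/2>m$. We use the rank reduction of [3], [4]. There is a nonzero symmetric $r\times r$ matrix $M$ with $\langle A_k,XMX^T\rangle=0$ for all $k$. After changing its sign and scale, its least eigenvalue is $-1$. Let $\nu$ be a corresponding unit eigenvector. Since $S(y)X=0$, we also have $\langle C,XMX^T\rangle=0$.

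Lemma 6 thus applies to the path $X(I+sM)^{1/2}$. Its endpoint satisfies $X'\nu=0$. Taking $\dot X=u\nu^T$ in (4), with $u$ arbitrary, gives $S(y')\succeq0$.

In both cases, let $W'=X'X'^T$. For every $W\succeq0$,
$$\langle S(y'),W-W'\rangle=\langle S(y'),W\rangle\ge0 .$$
For (P), $S(y')$ is the gradient of the convex relaxed objective at $W'$. For (P′), the left side equals $\langle C,W-W'\rangle$ whenever $W$ is feasible. Hence $W'$ solves the relaxation. So does $XX^T$, which is feasible and has the same value. ∎

### C. Proof of Theorem 3

Write (2) as
$$x^{k+1}=x^k+\gamma\Psi_k(x^k,\dots,x^{k-D}).$$
By C2, only finitely many maps $\Psi_k$ can occur. They are $C^1$ by B1, B3, and the implicit function theorem.

By B2, the block $i=i^k$ of $\Psi_k(x,\dots,x)$ is the vector $v$ solving
$$\nabla\tilde f_i(x_i+v;x_{\mathcal N_i})-\nabla\tilde f_i(x_i;x_{\mathcal N_i})=-\nabla_{x_i}V(x).$$
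Hence
$$\Psi_k(x,\dots,x)=-R_k(x)\nabla V(x), \tag{9}$$
where the only nonzero block of $R_k(x)$ is the $i$-th diagonal block
$$\Big(\int_0^1\nabla^2\tilde f_i(x_i+sv;x_{\mathcal N_i})\,ds\Big)^{-1}.$$
This block is positive definite and continuous in $x$.

Let $\mathcal K$ be a closed ball containing all points within distance one of $\mathcal L$. By C1, there is $a>0$ such that
$$\bar R_k(x)\triangleq\sum_{l=k}^{k+B-1}R_l(x)\succeq aI\quad\text{on }\mathcal K.$$
Choose $K\ge1$ bounding $\|\Psi_k\|$ and $\|D\Psi_k\|$ on $\mathcal K^{D+1}$, as well as $\|R_k\|$ and $1+\|\nabla^2V\|$ on $\mathcal K$. Here a tuple is normed by the largest norm of its entries.

Below, $O(\cdot)$ hides constants depending only on $K,B,D$. The stepsize is small in terms of $a,K,B,D$, and in particular $\gamma\le1/(6K^2(B+D))$.

**Lemma 9.** *Let $s_k,w_k\ge0$, with $s_k=0$ for $k<0$. Suppose that, for $0\le k<k'$,*
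$$s_k\le\gamma K\Big(w_k+\sum_{l=k-D}^{k-1}s_l\Big),\qquad|w_{k+1}-w_k|\le Ks_k+\gamma w_k .$$
*Then $s_k\le2\gamma Kw_k$ for $0\le k<k'$. Moreover, for $0\le k\le k'-B$,*
$$\sum_{l=k-D}^{k+B-1}s_l\le4\gamma K(B+D)w_k.$$

*Proof.* See Section V-D. ∎

#### 1) Step 1 – Linear convergence

Suppose $x^0,\dots,x^k\in\mathcal K$ and $x^k\in\mathcal L$. Since $\gamma KB\le1$, the next $B$ iterates stay in $\mathcal K$. By (9), Lemma 9 applies with $k'=k+B$ and
$$s_l=\|x^{l+1}-x^l\|,\qquad w_l=\|\nabla V(x^l)\|.$$
Thus $x^{k-D},\dots,x^{k+B}$ all lie within $O(\gamma w_k)$ of $x^k$. Summing the updates gives
$$x^{k+B}-x^k=-\gamma\bar R_k(x^k)\nabla V(x^k)+O(\gamma^2w_k).$$
For small $\gamma$, Taylor's formula yields
$$V(x^{k+B})\le V(x^k)-\tfrac12\gamma a\,w_k^2. \tag{10}$$
By induction, all iterates lie in $\mathcal K$, and $x^{pB}\in\mathcal L$ for all $p\ge0$.

By (10), $V(x^{pB})$ decreases to a limit $V_\infty$, and $w_{pB}\to0$. The limit points of $\{x^{pB}\}$ form a compact set of stationary points with value $V_\infty$. Cover this set by finitely many neighborhoods on which (7) holds. Then, for some $\kappa$ and all large $p$,
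$$V(x^{pB})-V_\infty\le\kappa w_{pB}^2 .$$
Together with (10), this shows that $V(x^{pB})-V_\infty$ and $w_{pB}$ decay geometrically. By Lemma 9, so do the steps $s_k$. This proves (a).

#### 2) Step 2 – Saddle points attract a null set

Let $\bar x\in\mathcal L$ be stationary, with $H=\nabla^2V(\bar x)\not\succeq0$. Choose $\mu\in(0,1]$ such that all negative eigenvalues of $H$ are at most $-\mu$. Put
$$\epsilon=\gamma^2\mu,\qquad q(\delta)=-\langle\delta,H\delta\rangle-\epsilon\|\delta\|^2 .$$
Since $\|H\delta\|^2\ge-\mu\langle\delta,H\delta\rangle$,
$$q(\delta)>0\ \Longrightarrow\ \|H\delta\|^2\ge\mu q(\delta)\ \text{ and }\ \epsilon\|\delta\|\le\gamma\|H\delta\|. \tag{11}$$

By (9) and the continuity of $D\Psi_k$, there is a closed ball $U\subseteq\mathcal K$ centered at $\bar x$ such that
$$\|D\Psi_k(h)[\delta,\dots,\delta]+R_k(\bar x)H\delta\|\le\epsilon\|\delta\|$$
for all $k$, all $\delta$, and all $h\in U^{D+1}$. For $k_0\ge D$, let $\mathcal I$ be the compact set of $x^0\in\mathcal L$ such that $x^k\in U$ for all $k\ge k_0-D$. We show that $\mathcal I$ is null.

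Let $\delta^k$ be the difference of two trajectories starting in $\mathcal I$. By C3, they follow the same schedule. Now put $s_k=\|\delta^{k+1}-\delta^k\|$. For all $k\ge0$,
$$s_k\le\gamma K\Big(\|\delta^k\|+\sum_{l=k-D}^{k-1}s_l\Big).$$
For $k\ge k_0$, integrating $D\Psi_k$ along the segment between the two histories gives
$$\|\delta^{k+1}-\delta^k+\gamma R_k(\bar x)H\delta^k\|\le\gamma\epsilon\|\delta^k\|+\gamma K\sum_{l=k-D}^{k-1}s_l. \tag{12}$$

Define
$$\epsilon_k=\max\{\epsilon,(1-\gamma)^{\max(k-k_0,0)}\},\qquad w_k=\|H\delta^k\|+\epsilon_k\|\delta^k\|.$$
The two preceding inequalities give the first hypothesis of Lemma 9. The second follows from $\|H\|+1\le K$ and $0\le\epsilon_k-\epsilon_{k+1}\le\gamma\epsilon_k$. In particular, $s_k\le2\gamma K^2\|\delta^k\|\le\frac12\|\delta^k\|$, so
$$\|\delta^0\|\le2^k\|\delta^k\|. \tag{13}$$

Fix $k_1\ge k_0$ with $\epsilon_{k_1}=\epsilon$. Suppose $q(\delta^k)>0$ for some $k\ge k_1$, and let $g=\|H\delta^k\|$. By (11), $w_k\le2g$. By Lemma 9, $\delta^{k-D},\dots,\delta^{k+B}$ lie within $O(\gamma g)$ of $\delta^k$. Summing (12) and using (11), we obtain
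$$\delta^{k+B}-\delta^k=-\gamma\bar R_k(\bar x)H\delta^k+O(\gamma^2g).$$
Expanding $q$ and using (11) again,
$$q(\delta^{k+B})-q(\delta^k)\ge\big(2\gamma a-O(\gamma^2)\big)g^2\ge\gamma a\mu\,q(\delta^k).$$
Iterating makes $q(\delta^{k+pB})$ unbounded, which is impossible in $U$. Hence $q(\delta^{k_1})\le0$.

Let $e$ be an eigenvector of $H$ with negative eigenvalue, so that $q(e)>0$. The image of $\mathcal I$ under $x^0\mapsto x^{k_1}$ is compact and meets each line parallel to $e$ at most once. It is null by Fubini's theorem. By (13), $\mathcal I$ is a Lipschitz image of this null set in the same dimension, so $\mathcal I$ is null.

#### 3) Step 3 – Conclusion

The interiors of countably many balls $U$ cover the stationary points in $\mathcal L$ whose Hessian has a negative eigenvalue. Any trajectory converging to such a point starts in one of the countably many corresponding sets $\mathcal I$.

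For almost every $x^0\in\mathcal L$, the limit is therefore second-order stationary. Proposition 5 gives (b), and Theorem 1 gives (c). ∎

### D. Remaining Proofs

**Proof of Lemma 9.** Let $\sigma=3\gamma K^2\le1/(2(B+D))$. Suppose $s_l\le2\gamma Kw_l$ for $0\le l<k$. Then $|w_{l+1}-w_l|\le\sigma w_l$ for these $l$.

Since $(1-\sigma)^D\ge\frac12$, we have $w_l\le2w_k$ for $\max(0,k-D)\le l\le k$. Thus
$$\sum_{l=k-D}^{k-1}s_l\le4\gamma KDw_k\le w_k,$$
and $s_k\le2\gamma Kw_k$. This proves the first claim by induction.

Since $(1+\sigma)^B\le2$, we also have $w_l\le2w_k$ for $k\le l<k+B\le k'$. The second claim follows. ∎

**Proof of Corollary 2.** Replace the constraints in (1) by $X_iX_i^T=Z_i$, with $Z_i\succ0$. Replacing every node by $d$ nodes in each bag shows that this is an instance of (P′) satisfying Assumption A.

The substitution $X_i=Z_i^{1/2}Y_i$ turns it into (1) with costs $Z_i^{1/2}C_{ij}Z_j^{1/2}$. It preserves second-order stationarity and optimality for the relaxation.

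Let $\mathcal F$ be the set of costs for which the corollary fails. It is semialgebraic, hence measurable. By Theorem 1, for every $(C_{ij})$, the transformed costs avoid $\mathcal F$ for almost every $(Z_i)$. By Fubini's theorem, for some $(Z_i)$ they avoid $\mathcal F$ for almost every $(C_{ij})$. For fixed $(Z_i)$ the transformation is a linear isomorphism, so $\mathcal F$ is null. ∎

**Proof of Proposition 4.**

(a) On the star with center $0$ and leaves $1,\dots,r$, take
$$V=\tfrac12(\|x_0\|^2-1)^2+2\sum_{i=1}^r\langle x_0,x_i\rangle^2+\tfrac12\sum_{i=1}^r(\|x_i\|^2+\|x_0\|^2-1)^2 .$$
This function vanishes at the rank-one points with $\|x_0\|=1$ and $x_1=\dots=x_r=0$. It equals $\frac12$ on the compact set $\mathcal O$ where $x_0=0$ and $x_1,\dots,x_r$ are orthonormal.

Near $\mathcal O$ we have $\sum_i\langle x_0,x_i\rangle^2\ge\frac34\|x_0\|^2$. The first two terms of $V$ then sum to at least $\frac12+\frac12\|x_0\|^2$. Hence every point of $\mathcal O$ is a nonglobal local minimizer.

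(b) Label the clique $0,\dots,r$. To the function in (a), add
$$\tfrac12\sum_{1\le i<j\le r}\langle x_i,x_j\rangle^2,$$
and also $\|x_i\|^2$ for each node outside the clique. Extend $\mathcal O$ by setting these outside vectors to zero.

Now $V>\frac12$ on $\mathcal U\setminus\mathcal O$, for some compact neighborhood $\mathcal U$ of $\mathcal O$. For all nearby data, the minimum over $\mathcal U$ is attained in its interior and is close to $\frac12$. The rank-one points of (a) still have value close to zero.

(c) Take $C=0$, and let $Q$ list all diagonal and edge entries of $XX^T$. Let $\mathcal C_s$ be the set of values of $Q$ on $\mathbb R^{N\times s}$. Each $\mathcal C_s$ is closed, because $Q$ is proper. Moreover, $\mathcal C_N$ is convex with nonempty interior, so it is the closure of its interior.

It suffices to find one point of $\mathcal C_N\setminus\mathcal C_r$. The open set $\operatorname{int}\mathcal C_N\setminus\mathcal C_r$ is then nonempty. For $z$ in it, the relaxation has value zero, while (P) attains a positive minimum.

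Put $k=r+1$. On $K_k$, the measurements of $k$ orthonormal vectors give such a point. On $\Delta_k$, let $e_1,\dots,e_k$ be orthonormal and set
$$p_{ab}=\sum_{c=a}^b\binom{b-a}{c-a}e_c .$$
Then $p_{ab}=p_{a,b-1}+p_{a+1,b}$ for $a<b$.

Let $p'$ be any configuration with the same measurements. The squared norm of $p'_{ab}-p'_{a,b-1}-p'_{a+1,b}$ is determined by the measurements on one triangle, so it is zero. Consequently,
$$p'_{ab}=\sum_{c=a}^b\binom{b-a}{c-a}p'_{cc}.$$
The identities $\|p'_{ab}\|^2=\|p_{ab}\|^2$ now show, by induction on $b-a$, that $p'_{11},\dots,p'_{kk}$ are orthonormal. Thus these measurements cannot be realized in $\mathbb R^r$.

Finally, suppose one of these two graphs is a minor of $\mathcal G$. Give all nodes of each contracted connected set the vector of the corresponding node of the minor, and give the remaining nodes zero. Any configuration with the same measurements is constant on each contracted set, since its edges have length zero. It therefore realizes the measurements of the minor, and its rank is at least $r+1$. ∎
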